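# Sharp limits on resolving rotations in representation learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Independently trained representations often agree up to a rotation and a small error. Nelson et al. (2026) remove the rotation by applying independent components analysis (ICA) to each run separately, and show that the error stays small when the ICA optimum is well behaved. We ask how much error **any** such post-processing can tolerate. For a random family of autoencoders with bi-Lipschitz decoders and convex latent supports in $\mathbb R^D$, the answer is a relative error of $D^{-1/6}$, up to factors polylogarithmic in the number of extracted components. Above this level, every rule returns asymptotically uncorrelated components on the two runs, even with shared randomness and unlimited computation. Below it, an explicit rule returns a full matching basis. If the two latent distributions are examined together, they can be aligned at any vanishing error. The lower bound follows from a general theorem: no equivariant choice of a direction from Gaussian tensors of even order withstands more noise, in order of magnitude, than the **top eigenvector** of a Gaussian matrix.

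## 1 Introduction

A representation that is reproducible up to a rotation has no reproducible coordinates. To name individual features, one must also choose a basis, and the choice should survive retraining. Nelson et al. (2026) separate these two steps. Their Theorem 1 gives $\epsilon$-near-identifiability up to rigid motions for models with bi-Lipschitz decoders. Their Theorem 2 shows that whitening and ICA upgrade this to near-identifiability up to signed permutations. The second theorem does not require independent latent factors. It assumes instead that the ICA optimum is unique and remains nondegenerate under perturbation, and its constants grow with the latent diameter.

One might hope that a better procedure would need neither that assumption nor that loss. Rotation-invariant distributions are an obvious obstacle, but they are exceptional. We therefore study typical distributions that are far from having any continuous symmetry.

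Our first result bounds the noise stability of every equivariant way of selecting a direction from Gaussian tensors of even order. The threshold $D^{-1/3}$ for the noise variance was known for the top eigenvector of a random matrix. We show that symmetry alone imposes it on all selections.

Our second result applies this bound to autoencoders satisfying the hypotheses of the rigid identifiability theorem. Every post-processing rule fails slightly above relative error $D^{-1/6}$, and we construct one that succeeds slightly below it.

Our final result locates the cause. The barrier disappears if the two runs are processed together, or if the latent distribution is skewed.

## 2 Related work

**Identifiability up to signed permutations.** Independent non-Gaussian factors determine a basis (Comon, 1994), and recovery is robust to nearly isometric mixing (Buchholz & Schölkopf, 2024). Suitable zero patterns in higher cumulants can replace independence (Mesters & Zwiernik, 2022). These works and Nelson et al. (2026) give sufficient conditions for success. We bound what all procedures can achieve when no basis has been planted.

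**Alignment and canonicalization.** Syrota et al. (2026) show that the alignment between two unpaired representations is generically identifiable. Choosing a basis from one representation alone is a canonicalization problem, and continuous canonicalizations often do not exist (Dym et al., 2024). Such obstructions force a discontinuity somewhere, possibly on a null set. Our bound concerns typical inputs, allows matching by signed permutations, and identifies the scale of failure.

**Noise sensitivity.** Chatterjee (2014) proved that the top eigenvector of a Gaussian unitary matrix decorrelates under noise of variance $t\gg D^{-1/3}$. Bordenave et al. (2020) established the corresponding threshold for Wigner matrices under resampling. These are the closest results to Theorem 1. Their proofs use the small variance of the top eigenvalue, and work on disorder chaos likewise treats specific optimizers (Chen & Sen, 2017). An arbitrary rule has no such objective.

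Our proof draws on the description of equivariant polynomials as tensor networks (Kunisky et al., 2024) and on the device of revealing a weak side observation (Montanari, 2008; Eldan, 2020). Its new ingredient is a norm-controlled exploration of these networks that nearly commutes with multiplication by Lipschitz functions.

## 3 Stability theory

All proofs are in Appendix A. A *standard Gaussian tensor* of order $p$ is a standard Gaussian element of $\mathrm{Sym}^p(\mathbb R^D)$ for the Frobenius inner product. Given a family $W$ of independent such tensors and $0<t\le1$, its *noisy copy* is
$$W'=e^{-t}W+\sqrt{1-e^{-2t}}\,W'',$$
where $W''$ is an independent copy of $W$. We write $O\cdot W$ for the action of $O\in\mathbb O(D)$.

### 3.1 Post-processing nearly identifiable representations

**Definition 1.** A *rule* with $d$ components is a measurable map from a distribution on $\mathbb R^D$ and a random seed to nonzero vectors $a_1,\dots,a_d$. The components of a representation $z$ are $\langle a_i,z\rangle$. The rule is *whitening* if these have identity covariance whenever $\operatorname{Cov}z$ is invertible. Applying the rule separately to the distributions of $z(x)$ and $z'(x)$, with the same seed, gives the mean correlation coefficient
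$$\mathrm{MCC}=\max_{\sigma\in S_d}\frac1d\sum_{i=1}^d\Big|\operatorname{corr}_x\big(\langle a_i,z\rangle,\langle a'_{\sigma(i)},z'\rangle\big)\Big|.$$

**Intuition.** The definition includes PCA, ICA with any contrast, and overcomplete linear readouts. For a whitening rule with $d=D$ and centred representations, the mean squared error after the best signed permutation is $2D(1-\mathrm{MCC})$.

**Definition 2.** Let $x$ be uniform on the ball of radius $\sqrt D$. Let $W=(A,B)$ consist of independent standard Gaussian tensors of orders 2 and 4. For a small absolute constant $\kappa>0$, put
$$f_W(x)=x+\kappa\big(D^{-1/2}Ax+D^{-3/2}B(x,x,x,\cdot)\big).$$
The *two runs at noise $t$* are $z=Uf_W(x)$ and $z'=U'f_{W'}(x)$, where $U,U'$ are Haar orthogonal matrices, independent of each other and of everything else.

**Proposition 1.** *For large $D$, the following hold with probability at least $1-6e^{-D}$.*

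1. *Both encoders are diffeomorphisms onto convex sets of diameter $\Delta\asymp\sqrt D$. Their inverses are $(1+C\kappa)$-bi-Lipschitz decoders with perfect reconstruction.*
2. *Both latent covariances have eigenvalues in $[1/2,2]$.*
3. *The runs agree up to a rigid motion with uniform error $\epsilon\le C\sqrt t\,\Delta$.*

**Intuition.** Each latent distribution is a centrally symmetric deformation of a ball. The deformation has fixed relative size, and retraining changes a fraction of order $\sqrt t$ of it. The matrices $U,U'$ represent the indeterminacy left by rigid identifiability.

### 3.2 A barrier for all equivariant directions

**Theorem 1.** *Let $W$ be any finite family of independent standard Gaussian tensors of even orders at most $p$. Let $v$ be a random unit vector such that $(W,v)$ is independent of $W''$ and its law is invariant under $\mathbb O(D)$. Let $(v'_1,\dots,v'_d)$ be a list of unit vectors that is conditionally independent of $v$ given $W'$. Then*
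$$\mathbb E\max_{j\le d}|\langle v,v'_j\rangle|\le C_p\left(\frac{\log^2(2d)}{tD^{1/3}}\right)^{1/14}.$$

**Intuition.** What survives noise $t$ is essentially a polynomial of degree $1/t$. An equivariant polynomial is a sum of tensor networks, and a network built from even tensors cannot have a single open leg. So no equivariant polynomial represents $v$.

A line $\pm v$ could still be represented by $vv^\top$, in which the two legs are connected to each other. We show that a stable rank-one matrix cannot be of this kind. Exploring the network from one leg takes about $1/t$ steps, and each step reaches the other leg with amplitude about $(tD)^{-1/2}$. The total is small when $t\gg D^{-1/3}$.

**Remark.** With $d=1$, the theorem applies to ground states and Gibbs samples of every spherical spin glass with even interactions of bounded order and no external field. All of them decorrelate once $tD^{1/3}\to\infty$.

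### 3.3 The threshold for resolving the rotation

**Theorem 2.** *There are absolute constants $C,C_0$ such that the following hold for the two runs of Definition 2.*

*(a) Every rule with $d$ components satisfies*
$$\mathbb E\,\mathrm{MCC}\le C\left(\frac{\log^2(2d)}{tD^{1/3}}\right)^{1/14}+C\sqrt t.$$

*(b) For every $d=d(D)\le D$ there is a deterministic whitening rule for which $\mathbb E\,\mathrm{MCC}\to1$ as $D\to\infty$, provided that $tD^{1/3}(\log2d)^{C_0}\to0$.*

**Intuition.** For a bounded number of components, the critical noise has order exactly $D^{-1/3}$. For a full basis it is the same up to logarithms. The corresponding relative error is $\sqrt t=D^{-1/6}$. The rule in (b) takes the top eigenvector of $A$ as a seed and grows the rest of the basis from $B$.

**Connection with prior results.** Take $d=D$ and $t=D^{-1/3}\log^3D$. The rigid error satisfies $\epsilon/\Delta\le CD^{-1/6}\log^{3/2}D$. After any whitening rule, the error up to signed permutations is $\epsilon'\ge(\sqrt2-o(1))\sqrt D$ with probability tending to one. This holds even in root mean square, and it is the error of uncorrelated representations. Hence
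$$\epsilon'/\epsilon\ge cD^{1/6}/\log^{3/2}D.$$
This is consistent with Theorem 2 of Nelson et al. (2026), which is conditional on the ICA landscape. It shows that no substitute for ICA can give an unconditional, dimension-free bound on the relative error.

### 3.4 What causes the barrier

**Theorem 3.** *Let $D\to\infty$ and $d=D$.*

*(a) There is a procedure that sees both latent distributions, with no paired data, and returns whitened components with $\mathbb E\,\mathrm{MCC}\to1$ whenever $t\to0$.*

*(b) Add to $W$ an independent standard Gaussian tensor $T$ of order 3, and add $\kappa D^{-1}T(x,x,\cdot)$ to $f_W$. Then some whitening rule has $\mathbb E\,\mathrm{MCC}\to1$ whenever $t(\log D)^{C_0}\to0$.*

**Intuition.** By (a), the distributions contain enough information to determine their relative rotation. The failure comes from committing to a basis before seeing the other run. By (b), a random skew raises the tolerable error from a negative power of $D$ to a negative power of $\log D$.

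## 4 Discussion

Near-identifiability up to rotations and near-identifiability of coordinates can hold at very different error scales. In our example they are separated by a factor $D^{1/6}$, up to logarithms, and this exponent is exact. The example has perfect reconstruction, convex supports and well-conditioned covariances, so those assumptions do not close the gap.

**Limitations & future work.** We have not determined the logarithmic factors, and we do not claim that the decay exponent $1/14$ is optimal. Our rules are linear readouts that depend only on the latent distribution, so methods using shared anchor inputs are outside the bound. The results concern population distributions in a random model. They do not establish that trained networks encounter this barrier, and they do not limit ICA when independent factors are present.

## A Appendix

### A.1 Theory roadmap

- Appendix A.2.1 proves Proposition 1 and converts correlations into inner products.
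- Appendix A.2.2 develops the exploration of equivariant polynomials.
- Appendix A.2.3 proves Theorem 1 and Theorem 2(a).
- Appendix A.2.4 constructs the rule of Theorem 2(b).
- Appendix A.2.5 proves Theorem 3.

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the $L^2$ norm under the standard Gaussian measure $\gamma$. The injective norm $|T|_{\rm inj}$ is the maximum of the multilinear form $T$ over unit vectors. Constants depend at most on $p$. We assume that $D$ is large, since the bounds of Theorems 1 and 2(a) are trivial otherwise.

### A.2 Proofs

#### A.2.1 Properties of the autoencoders

A net argument shows that a standard Gaussian tensor has injective norm at most $C\sqrt D$ with probability at least $1-e^{-D}$. Let $\mathcal E$ be the event that $A,B,A',B'$ obey this bound and that $A-A'$ and $B-B'$ have injective norm at most $C\sqrt{2tD}$. Then $\mathbb P(\mathcal E)\ge1-6e^{-D}$.

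Write $\Sigma=\operatorname{Cov}f_W(x)$ and $\Sigma'=\operatorname{Cov}f_{W'}(x)$. Both are almost surely invertible, because the linear parts of the encoders are.

**Lemma A.1.** *On $\mathcal E$, the conclusions of Proposition 1 hold. Moreover:*

*(i) For unit vectors $v,v'$,*
$$\operatorname{corr}_x\big(\langle\Sigma^{-1/2}v,f_W\rangle,\langle\Sigma'^{-1/2}v',f_{W'}\rangle\big)=\langle v,v'\rangle+O(\sqrt t).$$

*(ii) The tensors $U\cdot W$ can be recovered measurably from the distribution of $z$, and likewise for $z'$.*

*Proof.* On the ball of radius $2\sqrt D$, the Jacobian of $f_W$ is within $C\kappa$ of the identity and is $C\kappa/\sqrt D$-Lipschitz, both in operator norm. The first bound gives the claims about bi-Lipschitzness and diameter.

Polyak (2001) shows that if the Jacobian is $\Lambda$-Lipschitz on a ball and has least singular value at least $\nu$ at the centre, then every smaller concentric ball of radius less than $\nu/(2\Lambda)$ has convex image. For small $\kappa$ this includes radius $\sqrt D$.

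The map $f_W-f_{W'}$ vanishes at zero and is $C\sqrt t$-Lipschitz, which gives the rigid error bound.

The law of $x$ has covariance $\frac D{D+2}I$ and satisfies a Poincaré inequality with an absolute constant. For unit $a$, the standard deviations of $\langle a,f_W(x)-x\rangle$ and $\langle a,f_W(x)-f_{W'}(x)\rangle$ are therefore at most $C\kappa$ and $C\sqrt t$. Thus $\Sigma$ and $\Sigma'$ have spectra in $[1/2,2]$, and both are within $C\sqrt t$ of the cross-covariance in operator norm. This proves (i).

For (ii), note that $Uf_W(x)=f_{U\cdot W}(Ux)$ has the same law as $f_{U\cdot W}(x)$. On the ball, $f_{U\cdot W}$ is the gradient of a convex function. A gradient of a convex function that transports a given absolutely continuous law to a given target is unique almost everywhere (McCann, 1995). So the law determines the polynomial $f_{U\cdot W}$, and hence $U\cdot W$. The map from tensors to laws is continuous and injective on the compact set defined by the norm bounds, so its inverse is continuous. ∎

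#### A.2.2 Exploring equivariant polynomials

We work with functions of $(w,y)$. Here $y\in\mathbb R^D$, and $w=(w^\alpha)$ is a finite family of symmetric tensors of even orders $p_\alpha\le p$. Let $\Pi_k$ be the orthogonal projection in $L^2(\gamma)$ onto polynomials of total degree at most $k$, with $\Pi_k=0$ for $k<0$. Put
$$K=\lceil D^{1/3}\rceil,\qquad N=pK+2,\qquad \tau=N/D,$$
so that $N\tau\to0$.

A *state* is a tensor-valued polynomial $\Theta(w,y)$ whose indices, called legs, consist of an odd number of ordered *free* legs and at most one *marked* leg. Its *size* is its number of legs plus its weighted degree, where entries of $w^\alpha$ have weight $p_\alpha$ and entries of $y$ have weight 1. It is *equivariant* if $\Theta(O\cdot w,Oy)=O\cdot\Theta(w,y)$ for all $O\in\mathbb O(D)$.

The following moves act on the first free leg, whose index is $a$. Gradients in $w^\alpha$ are regarded as symmetric tensors.

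- **Differentiation**, one move for each $\alpha$: form $\sqrt{p_\alpha/D}\sum_a\partial\Theta_{a,\dots}/\partial w^\alpha_{a\mathbf i}$. The $p_\alpha-1$ indices $\mathbf i$ become free legs, placed first.
- **Contraction**, one move for each other free leg: contract $a$ with that leg and divide by $\sqrt D$.
- **The exit $X_*$**: contract $a$ with the marked leg and divide by $\sqrt D$. This is zero if there is no marked leg.
- **The exit $X_y$**: form $D^{-1/2}\sum_a\partial\Theta_{a,\dots}/\partial y_a$.

Let $\mathcal M\Theta$ be the family of results of all differentiations and contractions. Operators act on families member by member, and squared norms of families are summed.

Because every $p_\alpha$ is even, each member of $\mathcal M\Theta$ again has an odd number of free legs. So there is always a first free leg. **This is the only use of evenness.** Every move lowers the size by at least two, so $\mathcal M^N$ vanishes on states of size at most $N$.

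**Lemma A.2.** *For a state $\Theta$ of size at most $N$,*
$$\|\mathcal M\Theta\|^2+\|X_*\Theta\|^2+\|X_y\Theta\|^2\le(1+\tau)\|\Theta\|^2.$$
*If $\Theta$ is equivariant, the left side is also at least $(1-\tau)\|\Theta\|^2$.*

*Proof.* Decompose $\Theta$ into Hermite components of fixed degrees $k_\alpha$ in $w^\alpha$ and $k_y$ in $y$. Each move preserves orthogonality between components, so it suffices to treat one.

The Wiener chaos isometry represents this component by a tensor $\phi\in(\mathbb R^D)^{\otimes m}$ with $m\le N$. Its slots are the legs, $k_\alpha$ blocks of $p_\alpha$ slots for each $\alpha$, and $k_y$ single slots. It is symmetric within blocks and between blocks of the same type. Under this isometry, the gradient in $w^\alpha$ turns one block into legs and multiplies by $\sqrt{k_\alpha}$. The same holds for $y$.

Let slot 1 be the first free leg, and let $c_j$ be $D^{-1/2}$ times the contraction of slots 1 and $j$. By symmetry, the squared norm of the differentiation move for $\alpha$ is the sum of $|c_j\phi|^2$ over its $p_\alpha k_\alpha$ slots. The left side of the lemma therefore equals $\sum_{j=2}^m|c_j\phi|^2$.

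We have $c_jc_j^*=I$. For $i\ne j$, the operator $c_ic_j^*$ is $1/D$ times a permutation of slots. So the block matrix $(c_ic_j^*)$ has operator norm at most $1+m/D$, which proves the upper bound.

If $\Theta$ is equivariant, then $\phi$ is invariant, and we use a classical Casimir identity (cf. Nazarov, 1996). Let $J_{ab}=e_ae_b^\top-e_be_a^\top$, and let $J_{ab}^{(j)}$ act on slot $j$. Invariance gives $\sum_jJ^{(j)}_{ab}\phi=0$. Also
$$\sum_{a<b}J_{ab}^\top J_{ab}=(D-1)I,\qquad \sum_{a<b}(J_{ab}^{(1)})^\top J_{ab}^{(j)}=S_j-Dc_j^*c_j\quad(j\ge2),$$
where $S_j$ swaps slots 1 and $j$. Pair the invariance relation with $J_{ab}^{(1)}\phi$ and sum over $a<b$ to obtain
$$D\sum_{j\ge2}|c_j\phi|^2=(D-1)|\phi|^2+\sum_{j\ge2}\langle\phi,S_j\phi\rangle\ge(D-m)|\phi|^2.\qquad∎$$

Define $H\Theta=(X_*\mathcal M^n\Theta)_{n\ge0}$. This collects the parts of the exploration that reach the marked leg.

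**Lemma A.3.** *For states of size at most $N$, both $\|\mathcal M^n\Theta\|$ and $\|H\Theta\|$ are at most $(1+o(1))\|\Theta\|$. If $F$ is an equivariant $\mathbb R^D$-valued polynomial of degree at most $K$, then*
$$\|H\nabla_yF\|\ge(1-o(1))\|F\|,$$
*where the derivative index is the marked leg.*

*Proof.* Put $m_n=\|\mathcal M^n\Theta\|^2$. Lemma A.2 gives $m_n\le(1+\tau)^Nm_0$ and
$$\|X_*\mathcal M^n\Theta\|^2\le(1+\tau)m_n-m_{n+1}.$$
Summing over $n<N$ and using $N\tau\to0$ proves the upper bounds.

Now take $\Theta=F$, which has no marked leg. The moves preserve equivariance, so
$$\|X_y\mathcal M^nF\|^2\ge(1-\tau)m_n-m_{n+1}.$$
Since $m_N=0$, these terms sum to at least $(1-o(1))m_0$. Derivatives commute, so $X_y\mathcal M^nF=X_*\mathcal M^n\nabla_yF$. ∎

The next lemma shows that exploring one factor of a product rarely reaches the other.

**Lemma A.4.** *Let $F$ be an $\mathbb R^D$-valued polynomial of degree at most $K$. Let $G(w,y)\in\mathbb R^D$ be smooth in $w$, with $|G|\le1$ and $|\nabla_wG|\le\Lambda$ everywhere. Mark the leg of $G$. Then*
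$$\|H\,\Pi_{K-1}(F\otimes G)\|\le C(1+\Lambda)D^{-1/6}\|F\|.$$

*Proof.* Members of a family at step $n$ are indexed by sequences of $n$ moves. Let $\Pi^{(n)}$ act as $\Pi_{K-1-k}$ on a member whose sequence contains $k$ differentiations. Differentiation lowers Hermite degree by one, so $\mathcal M\Pi^{(n)}=\Pi^{(n+1)}\mathcal M$. Set
$$\Theta_n=\Pi^{(n)}\big((\mathcal M^nF)\otimes G\big).$$

By the product rule, $\mathcal M\Theta_n=\Theta_{n+1}+R_{n+1}$, where $R_{n+1}$ collects the terms in which the derivative falls on $G$. Before projection, these terms are
$$\sqrt{p_\alpha/D}\sum_a(\mathcal M^nF)_{a,\dots}\,\frac{\partial G}{\partial w^\alpha_{a\mathbf i}}.$$
Cauchy–Schwarz in the index $a$ gives
$$\|R_{n+1}\|\le\Lambda\sqrt{p/D}\,\|\mathcal M^nF\|,\qquad \|X_*\Theta_n\|\le D^{-1/2}\|\mathcal M^nF\|.$$

A member of $\Theta_n$ or $R_n$ with $k$ differentiations has at most $2+k(p-2)$ legs and degree at most $K-1-k$. Its size is thus at most $N$, and Lemma A.3 applies. From $\mathcal M^n\Theta_0=\Theta_n+\sum_{i=1}^n\mathcal M^{n-i}R_i$ we obtain
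$$\|H\Theta_0\|\le\sum_{n<N}\|X_*\Theta_n\|+\sum_{i\le N}\|HR_i\|\le CN(1+\Lambda)D^{-1/2}\|F\|.$$
Finally, $N\le CD^{1/3}$. ∎

#### A.2.3 Noise sensitivity of equivariant directions

**Assumption summary.** We are in the setting of Theorem 1. No regularity is assumed of the conditional law of $v$ given $W$.

Write $W=\rho W'+\sqrt{1-\rho^2}\,Z$, where $\rho=e^{-t}$ and $Z$ is standard Gaussian and independent of $W'$. Let $\mathbb E_w$ denote expectation over $(v,Z)$ given $W'=w$. Differentiating the Gaussian kernel gives, for bounded $h$,
$$\nabla_w\mathbb E_w[h(v)]=b\,\mathbb E_w[h(v)\otimes Z],\qquad b=\frac\rho{\sqrt{1-\rho^2}}\le t^{-1/2}.\tag{1}$$

For $\lambda=s^2\ge1$, reveal the side observation $y=sv+g$, with $g$ an independent standard Gaussian vector. Put
$$\mathcal L=e^{s\langle v,y\rangle-s^2/2},\qquad \pi(w,y)=\mathbb E_w\mathcal L,\qquad u(w,y)=\frac{\mathbb E_w[\mathcal Lv]}{\pi(w,y)}.$$
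Then $\pi$ is the density of $(W',y)$ with respect to $\gamma$, and $u=\mathbb E[v\mid W',y]$. Define
$$q(\lambda)=\int\pi|u|^2\,d\gamma.$$

Direct differentiation gives $\nabla_y\log\pi=su$ and $\nabla_yu=s\operatorname{Cov}(v\mid W',y)$. In a Gaussian channel, the derivative of the minimum mean squared error with respect to $\lambda$ is minus the expected squared Frobenius norm of the posterior covariance (Payaró & Palomar, 2009). Here that error is $1-q$. Applying the identity conditionally on $W'$ gives
$$\lambda q'(\lambda)=\|\sqrt\pi\,\nabla_yu\|^2.\tag{2}$$

**Lemma A.5.** *Suppose that $|v|\le1$ and that the law of $Z$ has relative entropy at most $h$ with respect to the standard Gaussian. Then $|\mathbb EZ|^2$ and $|\mathbb E\,v\otimes Z|^2$ are at most $4h+2$.*

*Proof.* For unit $\theta$, the entropy inequality gives $\frac14\mathbb E\langle\theta,Z\rangle^2\le h+\frac12\log2$. By Cauchy–Schwarz, $|\mathbb E\,\xi Z|^2\le(4h+2)\mathbb E\xi^2$ for every scalar random variable $\xi$. Take $\xi=1$ for the first claim. For the second, take $\xi=v_a$ and sum over $a$. ∎

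**Lemma A.6.** *For all $\lambda\ge1$,*
$$q(\lambda)\le2\lambda q'(\lambda)+\frac C\lambda+\frac{C\lambda^2}{tD^{1/3}}.$$

*Proof.* The function $F=\sqrt\pi\,u$ is smooth and equivariant, and $\|F\|^2=q\le1$.

*Step 1: approximating $F$ by a polynomial.* By (1) and the formulas above,
$$\nabla_yF=\sqrt\pi\,\nabla_yu+\tfrac s2F\otimes u,$$
$$\nabla_wF=b\sqrt\pi\,\Big(\mathbb E[v\otimes Z\mid w,y]-\tfrac12u\otimes\mathbb E[Z\mid w,y]\Big).$$
The first has norm at most $3s/2$.

The posterior law of $Z$ has relative entropy at most $\mathbb E[\log(\mathcal L/\pi)\mid w,y]$. The average of this quantity under $\pi\,d\gamma$ is $s^2/2-\int\pi\log\pi\,d\gamma\le s^2/2$. Lemma A.5 therefore gives $\|\nabla_wF\|\le Cs/\sqrt t$.

For $F_K=\Pi_KF$, the Hermite expansion now yields
$$\|F-F_K\|\le K^{-1/2}\|\nabla F\|\le Cs\,t^{-1/2}D^{-1/6}.\tag{3}$$
The polynomial $F_K$ is equivariant, because $\Pi_K$ commutes with the group action.

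*Step 2: approximating $u$ by a Lipschitz function.* Let $\tilde{\mathcal L}$ be $\mathcal L$ clipped to $[e^{-s^2},e^{s^2}]$, and put
$$G=\mathbb E_w[\tilde{\mathcal L}v]\big/\mathbb E_w\tilde{\mathcal L}.$$
Then $|G|\le1$. The tilted law defining $G$ has density at most $e^{2s^2}$, and hence relative entropy at most $2s^2$. By (1), $\nabla_wG$ is $b$ times the covariance of $v$ and $Z$ under this law. Lemma A.5 gives
$$|\nabla_wG|\le Cs/\sqrt t\quad\text{everywhere}.\tag{4}$$

For each fixed unit $v$,
$$\int|\mathcal L-\tilde{\mathcal L}|\,d\gamma(y)\le e^{-s^2}+\mathbb P\big(N(0,1)>s/2\big)\le2e^{-s^2/8}.$$
We also have $\pi(u-G)=\mathbb E_w[(\mathcal L-\tilde{\mathcal L})(v-G)]$. Since $|u-G|$ and $|v-G|$ are at most 2,
$$\|F\otimes(u-G)\|^2\le\int\pi|u-G|^2d\gamma\le8e^{-s^2/8}.\tag{5}$$

*Step 3: exploration.* We have $\nabla_yF_K=\Pi_{K-1}\nabla_yF$, and
$$\nabla_yF=\sqrt\pi\,\nabla_yu+\tfrac s2F\otimes(u-G)+\tfrac s2(F-F_K)\otimes G+\tfrac s2F_K\otimes G.$$
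Apply $H\Pi_{K-1}$ to both sides. By Lemma A.3, the left side has norm at least $(1-o(1))\|F_K\|$. Bound the first three terms on the right using Lemma A.3 with (2), (5) and (3), respectively. Bound the last using Lemma A.4 with (4). Using (3) once more to pass from $F_K$ to $F$, we get
$$\sqrt q\le(1+o(1))\sqrt{\lambda q'}+Cse^{-s^2/16}+Cs^2t^{-1/2}D^{-1/6}.$$
The $o(1)$ term depends only on $D$ and $p$. Square this inequality and use $\lambda e^{-\lambda/8}\le C/\lambda$. ∎

**Proof of Theorem 1.** Put $\ell=\log2d$ and $\delta=(\ell^2/(tD^{1/3}))^{1/7}$. We may assume $\delta\le1$. Let
$$\lambda_0=2\ell/\delta,\qquad\lambda_1=\lambda_0/\delta^2.$$
On $[\lambda_0,\lambda_1]$, Lemma A.6 reads $q-C\delta\le2\lambda q'$. Hence $(q-C\delta)/\sqrt\lambda$ is nondecreasing there. Since $q(\lambda_1)\le1$,
$$q(\lambda_0)\le C\delta+\sqrt{\lambda_0/\lambda_1}=(C+1)\delta.$$

Take $s=\sqrt{\lambda_0}$. Among the $2d$ vectors $\pm v'_j$, let $\hat v$ maximize $\langle y,\cdot\rangle$ and let $v^*$ maximize $\langle v,\cdot\rangle$. Then
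$$s\langle v,v^*\rangle+\langle g,v^*\rangle\le s\langle v,\hat v\rangle+\langle g,\hat v\rangle.$$
The vector $g$ is independent of $v$ and the list, so $\mathbb E\langle g,v^*\rangle=0$ and $\mathbb E\langle g,\hat v\rangle\le\sqrt{2\ell}$. Conditional independence gives $\mathbb E\langle v,\hat v\rangle=\mathbb E\langle u,\hat v\rangle\le\sqrt{q(\lambda_0)}$. Therefore
$$\mathbb E\max_j|\langle v,v_j'\rangle|\le\sqrt{q(\lambda_0)}+\sqrt{2\ell/\lambda_0}\le C\sqrt\delta.\qquad∎$$

**Proof of Theorem 2(a).** Condition on the seed. The readouts $a_i$ are then functions of $U\cdot W$. Let $v_i$ be the unit vector in the direction $\Sigma^{1/2}U^\top a_i$, and define $v'_j$ in the same way from the second run. Let $v=v_I$, with $I$ uniform on $\{1,\dots,d\}$ and independent of everything else.

Replacing $(W,U)$ by $(O\cdot W,UO^\top)$ preserves their law, fixes $U\cdot W$, and replaces $v$ by $Ov$. So the law of $(W,v)$ is invariant. This pair is independent of $W''$, and the list $(v_j')$ depends only on $(W',U')$. Theorem 1 thus applies. By Lemma A.1(i),
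$$\mathbb E\,\mathrm{MCC}\le\mathbb E\max_j|\langle v,v_j'\rangle|+C\sqrt t+6e^{-D}.$$
The last term is absorbed into the bound of Theorem 1. ∎

#### A.2.4 A stable basis below the threshold

We first need a form of the known stability of the top eigenvector (cf. Bordenave et al., 2020) with no subpolynomial loss. Write the eigenvalues of $A$ in decreasing order as $\mu_j=\sqrt{2D}(1-\xi_jD^{-2/3})$. We use two facts about the Gaussian orthogonal ensemble.

- The pair $(\xi_1,\xi_2)$ converges in law to a pair of finite, almost surely distinct random variables (Ramírez et al., 2011).
- For integers $1\le k\le D^{2/3}$, we have $\mathbb E\operatorname{tr}(A/\sqrt{2D})^{2k}\le CDk^{-3/2}$ (Ledoux, 2009; Feldheim & Sodin, 2010).

**Lemma A.7.** *The top unit eigenvectors of $A$ and $A'$ satisfy $\min_\pm|v\pm v'|^2=O_{\mathbb P}(tD^{1/3})$.*

*Proof.* For $1\le r\le D^{2/3}/2$, the moment bound with $k=\lfloor D^{2/3}/r\rfloor$ gives
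$$\mathbb E\,\#\{j:\xi_j\le r\}\le Cr^{3/2}.$$
For larger $r$ this is trivial. Summing over dyadic ranges gives $\mathbb E\sum_{\xi_j\ge1}\xi_j^{-2}\le C$.

For $R\ge1$, on the event $\{\xi_1\le R,\ \xi_2-\xi_1\ge1/R\}$ we have
$$\sum_{j\ge2}(\xi_j-\xi_1)^{-2}\le R^2\,\#\{j:\xi_j\le2R\}+4\sum_{\xi_j\ge1}\xi_j^{-2}.$$
This event has probability close to one for large $R$. Hence
$$S:=\sum_{j\ge2}(\mu_1-\mu_j)^{-2}=O_{\mathbb P}(D^{1/3}).$$

First-order perturbation theory gives $|\nabla_A(vv^\top)|^2=S$. The function $S^{-1/2}$ is 1-Lipschitz in the gaps $\mu_1-\mu_j$ for the supremum norm, so it is 2-Lipschitz in $A$. Define
$$\Phi(A)=\min\{1,RD^{1/6}S^{-1/2}\}\,vv^\top,$$
with $\Phi=0$ when $\mu_1=\mu_2$. This function is Lipschitz, and $|\nabla\Phi|\le3RD^{1/6}$ almost everywhere. Its Hermite expansion gives
$$\mathbb E|\Phi(A)-\Phi(A')|^2\le2t\,\mathbb E|\nabla\Phi|^2\le18R^2tD^{1/3}.$$
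For large $R$, both cutoffs equal one with probability close to one. The claim follows from Markov's inequality. ∎

**The rule.** Recover the tensors by Lemma A.1(ii). If the input is not such a distribution, return any whitening.

List the pairs $i\le j$ in the order $(1,1),(1,2),(2,2),(1,3),\dots$. Define sizes $1=n_0<n_1<\dots<n_r=d$ backwards, letting $n_{k-1}$ be the least $n$ with $1+n(n+1)/2\ge n_k$. Minimality gives
$$n_{k-1}^2\le4n_k,\qquad\text{and hence}\qquad r\le C+C\log\log(3d).\tag{6}$$

Let $v_1$ be a top unit eigenvector of $A$. At stage $k$ we have $n=n_{k-1}$ orthonormal vectors, forming the columns of a matrix $V_{k-1}$. Let $P$ project onto their orthogonal complement. The pairs numbered $n_{k-1},\dots,n_k-1$ involve only indices at most $n$. Form a matrix $Y$ with one column
$$c_{ij}D^{-1/2}\,P\,B(v_1,v_i,v_j,\cdot)$$
for each of these pairs. Here $c_{ij}^2$ is $4$, $12$ or $24$ according as $\{1,i,j\}$ has one, two or three elements. Append the columns of the polar factor $Q=Y(Y^\top Y)^{-1/2}$ to obtain $V_k$.

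The output is $a_i=\Sigma^{-1/2}v_i$, so the rule is whitening.

**Proof of Theorem 2(b).** Changing the sign of $v_1$ changes only the signs of later vectors. The construction is equivariant up to these signs. We may therefore take $U=U'=I$ and choose the signs so that $\langle v_1,v_1'\rangle\ge0$. By Lemma A.1(i), it suffices to prove that $|V_r-V_r'|^2/d\to0$ in probability.

*Step 1: each stage is Gaussian.* We use adaptive Gaussian conditioning, as in Bolthausen (2014). Condition on $A$ and on the earlier matrices $Y$. These reveal only linear functionals $B(v_1,v_{i'},v_{j'},a)$ for earlier pairs $(i',j')$. The part of $B$ orthogonal to these functionals remains standard Gaussian.

The new functionals are $B(v_1,v_i,v_j,c)$ with $c\perp v_1,\dots,v_n$. In the inner product of two such symmetrized tensors, $c$ must be matched with the last argument of the other tensor. The remaining factors then vanish unless the two pairs agree. So the new functionals are orthogonal to the old ones, and distinct new pairs give orthogonal functionals.

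With our choice of $c_{ij}$, the matrix $Y$ is thus conditionally a $(D-n)\times(n_k-n)$ matrix of independent $N(0,1/D)$ entries, in an orthonormal basis of the range of $P$. In particular it almost surely has full column rank. The same holds for $Y'$.

*Step 2: propagation of errors.* Put
$$e_k=t+|v_1-v_1'|^2+|V_k-V_k'|^2/n_k.$$
Let $Y_0$ be $Y$ with the projection $P$ omitted. On $\mathcal E$, corresponding columns of $Y_0$ and $Y_0'$ differ by at most
$$C\big(\sqrt t+|v_1-v_1'|+|v_i-v_i'|+|v_j-v_j'|\big).$$
Each index occurs in at most $n$ pairs. By (6), it follows that $|Y_0-Y_0'|^2\le Cn_ke_{k-1}$.

For unit $a$, the $n\times n$ matrix $(B(v_1,v_i,v_j,a))_{ij}$ has operator norm at most $C\sqrt D$, and so has squared Frobenius norm at most $CnD$. Thus $|Y_0|_{\rm op}^2\le Cn$. Since $|P-P'|\le2|V_{k-1}-V_{k-1}'|$, another use of (6) gives
$$|Y-Y'|^2\le Cn_ke_{k-1}.\tag{7}$$

*Step 3: polar factors.* Let $Q_\eta(Y)$ replace each singular value $\sigma$ of $Y$ by $\min\{\sigma/\eta,1\}$. This is the Euclidean projection of $Y/\eta$ onto the unit ball of the operator norm, so it is $1/\eta$-Lipschitz. Let $N_\eta$ and $N'_\eta$ count the singular values of $Y$ and $Y'$ below $\eta$. Then
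$$|Q-Q'|\le|Y-Y'|/\eta+\sqrt{N_\eta}+\sqrt{N'_\eta}.\tag{8}$$

An $a\times m$ standard Gaussian matrix with $a\ge m$ has least singular value at least $\sqrt a-\sqrt m-h$ with probability at least $1-e^{-h^2/2}$ (Davidson & Szarek, 2001). At stages with $n_k\le D/16$, we therefore have $N_{1/2}=N'_{1/2}=0$ outside an event of probability $2e^{-cD}$. Equations (7) and (8) then give $e_k\le Ce_{k-1}$. By Lemma A.7 and (6), the largest $e_k$ over these stages is
$$O_{\mathbb P}\big(tD^{1/3}(\log2d)^{C_0}\big)=o_{\mathbb P}(1).$$

By (6), only the last stage can have $n_k>D/16$. In that case, view $Y$ as a set of columns of a square Gaussian matrix of size $D-n=D-o(D)$. Interlacing and the quarter-circle law give $N_\eta,N_\eta'\le(C\eta+o_{\mathbb P}(1))D$ for each fixed $\eta$. Hence
$$|Q-Q'|^2/d\le Ce_{r-1}/\eta^2+C\eta+o_{\mathbb P}(1).$$
Let $D\to\infty$ and then $\eta\to0$. ∎

#### A.2.5 Joint alignment and skewed representations

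**Proof of Theorem 3(a).** Recover $U\cdot B$ and $U'\cdot B'$ by Lemma A.1(ii). Choose $O\in\mathbb O(D)$ to minimize $|O\cdot(U\cdot B)-U'\cdot B'|$, and put $V=U'^\top OU$. Comparing with the choice $O=U'U^\top$ gives
$$|V\cdot B-B|\le2|B-B'|=o_{\mathbb P}(D^2).$$

For fixed $R\in\mathbb O(D)$, the mean of $\langle B,R\cdot B\rangle$ is the trace of $R$ on $\mathrm{Sym}^4(\mathbb R^D)$, which is $(\operatorname{tr}R)^4/24+O(D^3)$. By the Hanson–Wright inequality, a deviation of $\eta D^4$ has probability at most $2e^{-c\eta^2D^4}$.

The group $\mathbb O(D)$ has an $\eta$-net in operator norm of size $(C/\eta)^{D^2}$. Passing to the nearest net point changes $\langle B,R\cdot B\rangle$ by at most $4\eta|B|^2$. A union bound therefore gives, uniformly in $R$,
$$|R\cdot B-B|^2=\tfrac1{12}\big(D^4-(\operatorname{tr}R)^4\big)+o_{\mathbb P}(D^4).$$
It follows that $|\operatorname{tr}V|/D\to1$ in probability.

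Whiten each representation by the inverse square root of its covariance. Read the first in the standard basis $(e_i)$ and the second in the basis $(Oe_i)$. By Lemma A.1(i), $\mathrm{MCC}\ge|\operatorname{tr}V|/D-C\sqrt t$ on $\mathcal E$. ∎

**Proof of Theorem 3(b).** Include the injective norm bounds for $T$, $T'$ and $T-T'$ in $\mathcal E$. The proof of Lemma A.1 is then unchanged.

The partial traces $\sum_aT(e_a,e_a,\cdot)$ and $\sum_aT'(e_a,e_a,\cdot)$ are isotropic Gaussian vectors with correlation $e^{-t}$, independent of $(B,B')$. Their normalizations $v_1,v_1'$ satisfy $|v_1-v_1'|^2=O_{\mathbb P}(t)$. Use them as seeds in Appendix A.2.4, conditioning on $T$ in place of $A$. The same proof applies, with $e_0=O_{\mathbb P}(t)$ in place of Lemma A.7. ∎
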